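\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\All}{\mathsf{All}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dia}{\Diamond}
\renewcommand{\phi}{\varphi}

\title{Which Logics of Knowledge above S4 Have a Syllogistic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang showed that \textit{de re} syllogisms with nested knowledge terms have a finite proof system when the agents obey T, S4 or S5. We ask which other logics of knowledge have this property. We answer the question for all consistent normal extensions of S4, interpreted on their Kripke frames, with at least two agents who obey the same logic. Exactly six of the resulting consequence relations are finitely axiomatizable: those of S4, S4.1, S4.2, S4.1.2, S5 and Triv. Each of the six is decidable in polynomial time and is determined by a single frame in which no agent has more than seven alternatives at any world. Every other one is coNP-hard and has no sound and complete system with a bounded number of premises per rule, even with \textit{reductio ad absurdum} and infinitely many rules. The negative cases include S4.3, S4.3.2 and S4.4.
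\end{abstract}

\section{Introduction}

A syllogism has two premises. That such short rules suffice for Aristotle's assertoric logic is a theorem \cite{Corcoran}, and work in natural logic has shown it to be a fragile one. Once transitive verbs and negated nouns are both admitted, no finite set of syllogistic rules is complete, even with \textit{reductio ad absurdum} \cite{PHM}. Li and Wang \cite{LW} found that knowledge is better behaved. Their \textit{epistemic syllogistic} allows arbitrarily nested terms, such as ``known by $i$ not to be known by $j$ to be $A$'', and a few rules axiomatize it over each of T, S4 and S5.

These are not the only accounts of knowledge. Different views of its relation to belief lead to S4.2, S4.3, S4.3.2 and S4.4 \cite{Lenzen,Stalnaker}. The characteristic axiom of S4.4, for instance, is $p\land\Dia\Box p\to\Box p$, and it can be phrased as a syllogism:
\[
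\frac{\text{All $C$ are $A$}\qquad\text{All $C$ are \textit{possibly known} to be $A$}}{\text{All $C$ are \textit{known} to be $A$}}
\]
One might expect this rule, perhaps with a few companions, to yield a complete system. We show that with two agents no finite set of rules does. For S4.2, in contrast, one extra axiom is enough. This raises a general question: \textit{which logics of knowledge have a finite syllogistic?}

We settle it for all consistent normal extensions $L$ of S4 and two or more agents. The syllogistic of $L$ is finitely axiomatizable exactly when it coincides with that of S4, S4.1, S4.2, S4.1.2, S5 or Triv, and we give a simple test on the frames of $L$ for when this happens. The same test separates polynomial time from coNP-hardness. We also strengthen the completeness theorems of \cite{LW}: seven epistemic alternatives per agent and world suffice for S4, three suffice for S5, and both numbers are optimal.

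The numbers six and seven have a history. Closure and interior generate at most seven operations \cite{Kuratowski}, and seven points are needed for closure and complement to produce fourteen sets \cite{HM}. Chagrov showed that exactly six monoids of such operations occur in topological spaces \cite{Chagrov,GJ}, and our six logics correspond to these. The monoid does not decide our question, however, since S4.2, S4.3 and S4.4 all have the same one. The work closest to ours in method is Hemaspaandra's \cite{Hem}. She proved that, over serial frames, a conjunction of disjunction-free modal formulas is satisfiable as soon as each pair of conjuncts is, and that allowing at most two successors makes satisfiability PSPACE-complete. A similar reduction to pairs underlies the witness lemmas of \cite{Moss,LW}. We show that a finite syllogistic \textit{requires} such a reduction, and then determine when it is available.

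Section~\ref{sec.pre} recalls epistemic syllogistic. Section~\ref{sec.six} introduces the six systems and states the classification. Its positive half is proved in Section~\ref{sec.comp} and its negative half in Section~\ref{sec.incomp}. The last section lists some open questions.

\section{Preliminaries}\label{sec.pre}

We use the language $\mathsf{L}_{NES}$ of \cite{LW}, writing $\Box_i$ for the operator $\mathsf{K}_i$ and $\Dia_i$ for $\neg\Box_i\neg$.

\begin{definition}[Language]
Let $U$ be a countably infinite set of predicates and $I$ a nonempty countable set of agents. Formulas $\phi$ and terms $g$ are given by
\[
\phi::=\All(g,g)\mid\Some(g,g),\qquad g::=A\mid\neg g\mid\Box_i g\qquad(A\in U,\ i\in I).
\]
We put $\neg\All(g,h):=\Some(g,\neg h)$ and $\neg\Some(g,h):=\All(g,\neg h)$.
\end{definition}

We identify terms that differ only by double negations, as they are provably interchangeable in the systems of \cite{LW}. Every term is then \textit{positive}, of the form $mA$, or \textit{negative}, of the form $m\neg A$, where $m$ is a word in the $\Box_i$ and $\Dia_i$.

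Throughout, $L$ is a consistent normal extension of S4, and an \textit{$L$-frame} is a preorder that validates $L$. We do not assume that $L$ is Kripke complete. The one-point frame is an $L$-frame, and $L$-frames are closed under generated subframes, disjoint unions and p-morphic images \cite{CZ}.

\begin{definition}[Semantics]
An \emph{$L$-structure} is a tuple $F=(W,\{R_i\}_{i\in I})$ in which each $(W,R_i)$ is an $L$-frame. A \emph{model} on $F$ is a nonempty set of objects, each equipped with a valuation $U\to\mathcal P(W)$. An object \emph{falls under} $g$ at $w$ if $g$, read as a propositional modal formula, is true at $w$ under its valuation. $\All(g,h)$ holds at $w$ if every object that falls under $g$ at $w$ falls under $h$ at $w$. $\Some(g,h)$ holds at $w$ if some object falls under both. We write $\Sigma\models_L\phi$ if, in every model on an $L$-structure, $\phi$ holds at every world where $\Sigma$ holds.
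\end{definition}

This is the constant-domain semantics of \cite{LW}, presented object by object. We call $\models_L$ the \textit{syllogistic of $L$}.

The system $\Sys_{\mathrm{S4}}$, called $\mathbb{S}4_{NES}$ in \cite{LW}, has the axioms $\All(g,g)$, $\All(\Box_ig,g)$ and $\All(\Box_ig,\Box_i\Box_ig)$, and the rules
\[
\frac{\All(g,h)\quad\All(h,k)}{\All(g,k)}\qquad
\frac{\Some(g,h)}{\Some(h,g)}\qquad
\frac{\Some(g,h)}{\Some(g,g)}\qquad
\frac{\All(g,\neg g)}{\Some(\neg g,\neg g)}.
\]
It also has the rule K, which passes from a theorem $\All(g,h)$ to $\All(\Box_ig,\Box_ih)$, and the rule RAA, which infers $\neg\phi$ and discharges $\phi$ once some $\psi$ and $\neg\psi$ have been derived. Contraposition, from $\All(g,h)$ to $\All(\neg h,\neg g)$, is derivable.

Let $\Delta$ be maximal consistent in an axiomatic extension of $\Sys_{\mathrm{S4}}$. A \textit{$\Delta$-type} is a set of terms that contains exactly one of $g,\neg g$ for each $g$, and contains $h$ whenever it contains $g$ and $\All(g,h)\in\Delta$. We use the following result of \cite[Section 5.2]{LW}, which goes back to \cite{Moss}.\footnote{It is stated in \cite{LW} for the system of T. It applies here because $\Delta$ is maximal consistent in that system too.}

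\begin{lemma}[Witness Lemma]\label{lem.witness}
There is a $\Delta$-type, and if $\Some(g,h)\in\Delta$ then some $\Delta$-type contains $g$ and $h$.
\end{lemma}

For the negative results we allow a much wider class of proof systems.

\begin{definition}[Bounded Calculus]
A \emph{calculus for $L$} consists of RAA and an arbitrary set of inferences $\Theta/\phi$ with $\Theta\models_L\phi$. It is \emph{bounded} if the sizes of the sets $\Theta$ have a finite bound. It is \emph{complete} if it derives $\phi$ from $\Sigma$ whenever $\Sigma$ is finite and $\Sigma\models_L\phi$.
\end{definition}

Every sound system with RAA and finitely many schematic rules is subsumed by a bounded calculus. This includes rules restricted to theorems, such as K, since their conclusions are valid and may be taken as axioms.

\section{Six Epistemic Syllogistics}\label{sec.six}

In a preorder, $y$ \textit{sees} $z$ if $y\le z$, and $y<z$ means that $y$ sees $z$ but not conversely. A \textit{cone} is a preorder with a distinguished root $r$ that sees every point. The cones of a frame are its point-generated subframes, and an \textit{$L$-cone} is a cone that is an $L$-frame. A cone is \textit{directed} if any two points have a common upper bound. It is \textit{resolvable} if it has a subset $X$ such that every point sees both a point in $X$ and a point outside $X$. Equivalently, $\Box\Dia p\land\Box\Dia\neg p$ is satisfiable at its root.

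\begin{definition}[Basic Logics]
The \emph{basic} logics are the six below. For each of them, $\Sys_\Lambda$ is $\Sys_{\mathrm{S4}}$ with the indicated axioms added for every agent.
\begin{center}\upshape
\begin{tabular}{|l|l|l|}
\hline
$\Lambda$ & Axioms & $\Lambda$-frames\\ \hline
S4 & none & all preorders\\
S4.1 & $\All(\Box_i\Dia_ig,\Dia_i\Box_ig)$ & no cone is resolvable\\
S4.2 & $\All(\Dia_i\Box_ig,\Box_i\Dia_ig)$ & every cone is directed\\
S4.1.2 & both of the above & both of the above\\
S5 & $\All(\Dia_ig,\Box_i\Dia_ig)$ & equivalence relations\\
Triv & $\All(g,\Box_ig)$ & identity relations\\ \hline
\end{tabular}
\end{center}
We write $L^\circ$ for the largest basic logic valid on all $L$-frames.
\end{definition}

The logic $L^\circ$ exists because the basic logics are closed under joins. Clearly $\Sys_{L^\circ}$ is sound for $\models_L$, and the axioms above distinguish the six relations $\models_\Lambda$. Completeness will depend on whether $L$ has a cone of the following kind.

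\begin{definition}[Rich Cones]
A $\Lambda$-cone is \emph{$\Lambda$-rich} if it meets the condition below.
\begin{center}\upshape
\begin{tabular}{|l|l|c|}
\hline
$\Lambda$ & Condition & Least size\\ \hline
Triv & none & 1\\
S5 & it has at least three points & 3\\
S4.1.2 & it has two incomparable points $u,v$ & 4\\
S4.2 & as for S4.1.2, and it is resolvable & 5\\
S4.1 & it has points $u<u'$, $v<v'$ where $u,v$ have no common upper bound & 5\\
S4 & as for S4.1, and it is resolvable & 7\\ \hline
\end{tabular}
\end{center}
\end{definition}

The smallest S4.1.2-rich cone is the diamond, and the smallest S4.1-rich cone is a root with two branches of length two. In a resolvable cone every point sees at least two points. So the smallest rich cones for S4.2 and S4 arise from these by replacing each maximal point with a two-point cluster.

\begin{theorem}[Classification]\label{thm.main}
Let $L$ be a consistent normal extension of S4, and let $|I|\ge2$. The following are equivalent.
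\begin{enumerate}
\item Some bounded calculus for $L$ is complete.
\item $\Sys_{L^\circ}$ is sound and strongly complete for $\models_L$.
\item Some $L$-cone is $L^\circ$-rich.
\end{enumerate}
If they hold, then $\models_L$ equals $\models_{L^\circ}$, and consequence from finitely many premises is decidable in polynomial time. If they fail, that problem is coNP-hard.
\end{theorem}

Before turning to the proof, we apply the test to some familiar logics.

\begin{corollary}\label{cor}
Let $|I|\ge 2$.
\begin{enumerate}
\item S4.3, S4.3.2, S4.4 and Grz.3 have no complete bounded calculus.
\item The syllogistics of Grz and Grz.2 are axiomatized by $\Sys_{\mathrm{S4.1}}$ and $\Sys_{\mathrm{S4.1.2}}$.
\item Suppose each agent has at most $k\ge1$ alternatives at each world. Over preorders, the syllogistic is finitely axiomatizable iff $k=1$ or $k\ge7$. Over equivalence relations, it is finitely axiomatizable iff $k\ne2$.
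\end{enumerate}
\end{corollary}

\begin{proof}
In (1), the two-point chain is a frame, so $L^\circ$ is neither S5 nor Triv, but no cone has incomparable points. In (2), $L^\circ$ is S4.1 and S4.1.2 respectively, and the smallest rich cone is an $L$-frame. In (3), the bound on alternatives is modally definable, and $L^\circ=\mathrm{Triv}$ for $k=1$. Over preorders, $L^\circ$ is S4.2 for $k=2$ and S4 for $k\ge3$. Over equivalence relations it is S5 for $k\ge2$. Now compare $k$ with the least sizes in the table.
\end{proof}

\section{Completeness}\label{sec.comp}

Fix a basic logic $\Lambda$ and a $\Lambda$-rich cone $H$. In this section the number of agents is arbitrary.

A canonical model supplies a separate witness for each diamond. This is more than we need, because positive terms never conflict with one another. One alternative can witness all the positive diamonds of an object, and another all the negative ones. Iterating this choice for one agent produces at most seven descriptions of the object.

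\subsection{Labelling a Rich Cone}

\begin{definition}[$\Lambda$-order]
A \emph{$\Lambda$-order} is a preordered set $(S,\preceq)$ with monotone operations $\Box,\Dia$ such that
\[
\Box s\preceq s\preceq\Dia s,\qquad \Box s\preceq\Box\Box s,\qquad \Dia\Dia s\preceq\Dia s,
\]
and such that the additional axioms of $\Sys_\Lambda$, read as inequalities, hold together with their duals.
\end{definition}

Here the dual of an inequality reverses it and exchanges $\Box$ with $\Dia$. For words $m,m'$ in $\Box$ and $\Dia$, write $m\equiv m'$ if $ms\preceq m's\preceq ms$ for all $s$. Monotonicity gives $\Box s\preceq ms\preceq\Dia s$ and the familiar reductions
\begin{equation}\label{eq.kur}
\Box\Box\equiv\Box,\qquad\Dia\Dia\equiv\Dia,\qquad\Box\Dia\Box\Dia\equiv\Box\Dia,\qquad\Dia\Box\Dia\Box\equiv\Dia\Box.
\end{equation}
The S4.1 axiom adds $\Dia\Box\Dia\equiv\Dia\Box$ and $\Box\Dia\Box\equiv\Box\Dia$. The S4.2 axiom adds $\Dia\Box\Dia\equiv\Box\Dia$ and $\Box\Dia\Box\equiv\Dia\Box$. For S5 we have $m\Box\equiv\Box$ and $m\Dia\equiv\Dia$.

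For an up-set $x\subseteq S$, let $xm=\{s\mid ms\in x\}$. This is again an up-set, and we have $(xm)m'=x(mm')$ and $x\Box\subseteq xm\subseteq x\Dia$. A labelling $\lambda$ of a set $G\subseteq H$ by up-sets is \textit{coherent} if, for all $y\in G$,
\[
\lambda(y)\Box=\bigcap_{y\le z\in G}\lambda(z),\qquad
\lambda(y)\Dia=\bigcup_{y\le z\in G}\lambda(z).
\]

\begin{lemma}[Labelling Lemma]\label{lem.label}
For every up-set $x$ of a $\Lambda$-order, $H$ has a coherent labelling with $\lambda(r)=x$.
\end{lemma}

\begin{proof}
For Triv there is nothing to do. For S5, label two points other than $r$ by $x\Box$ and $x\Dia$, and all other points by $x$. Then $\lambda(y)\Box=x\Box$ and $\lambda(y)\Dia=x\Dia$ for all $y$, as required.

In the other cases we first label a set $G\ni r$ such that every point of $H$ sees a point of $G$. Let $u,v$ witness richness, and define upward closed sets $P,N\subseteq H$ as follows.
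\begin{itemize}
\item For S4.2 and S4.1.2, both $P$ and $N$ are the set of points that see neither $u$ nor $v$. Every point $y$ sees such a point, namely a common upper bound of $y,u,v$.
\item For S4 and S4.1, let $N=\{y\mid v<y\}$, and let $P$ consist of the points that do not see $u$ and have no common upper bound with $v$. These sets are disjoint, with $u'\in P$ and $v'\in N$. Also, $u$ sees no point of $N$, and $v$ sees no point of $P$. A point that has a common upper bound with $v$ sees a point of $N$. Any other point lies in $P$ or sees $u'$.
\end{itemize}
In both cases $r,u,v$ are distinct and lie outside $P\cup N$, and neither of $u,v$ sees $r$ or the other. Put $G=\{r,u,v\}\cup P\cup N$. For S4 and S4.2, let $X$ witness resolvability, and otherwise let $X=H$. Label $G$ by
\[
\begin{array}{|c|c|c|c|c|c|c|}\hline
r&u&v&P\cap X&P\setminus X&N\cap X&N\setminus X\\ \hline
x&x\Dia&x\Box&x\Dia\Box&x\Dia\Box\Dia&x\Box\Dia\Box&x\Box\Dia\\ \hline
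\end{array}
\]
When $P=N$, the S4.2 reductions show that this is well defined. When $X=H$, the S4.1 reductions show that the two labels listed for $P$ coincide, as do the two for $N$. So in all cases a point of $P$ sees exactly the labels listed for $P$, and $u$ sees exactly these and its own. The same holds for $N$ and $v$. By \eqref{eq.kur}, every label seen from $y\in G$ has the form $\lambda(y)m$, and both $\lambda(y)\Box$ and $\lambda(y)\Dia$ are seen. Hence the labelling of $G$ is coherent.

It remains to label the other points. For $y\in H$, let $Z_y$ be the nonempty set of points of $G$ that $y$ sees. Let $\mathrm{lo}(y)$ and $\mathrm{hi}(y)$ be the intersection and the union of their labels. For $y\notin G$, let $\lambda(y)$ be the up-set generated by
\[
\{\Box s\mid s\in\mathrm{lo}(y)\}\cup\{\Dia s\mid s\in\mathrm{hi}(y)\}.
\]
By coherence on $G$, a generator of the first kind lies in $\lambda(z)$ for all $z\in Z_y$. A generator of the second kind lies in $\lambda(z)$ for some $z\in Z_y$, and also in $\lambda(r)$. Thus, if $\Dia t\in\lambda(y)$, then $\Dia t\in\lambda(z)$ for some $z\in Z_y$, and so $t\in\mathrm{hi}(y)$. If $\Box t\in\lambda(y)$, then $\Box t$ lies in $\lambda(r)$ or in every $\lambda(z)$ with $z\in Z_y$, and so $t\in\mathrm{lo}(y)$.

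Therefore $\lambda(y)\Box=\mathrm{lo}(y)$ and $\lambda(y)\Dia=\mathrm{hi}(y)$ for every $y\in H$. Coherence on $H$ follows, since $y\le z$ implies $\mathrm{lo}(y)\subseteq\mathrm{lo}(z)\subseteq\lambda(z)\subseteq\mathrm{hi}(z)\subseteq\mathrm{hi}(y)$.
\end{proof}

\subsection{Strong Completeness on a Single Structure}

We now glue copies of $H$ together freely.

\begin{definition}[The Structure $F_H$]
The worlds of $F_H$ are the finite sequences $(i_1,y_1)\cdots(i_n,y_n)$ with $i_k\in I$, $y_k\in H\setminus\{r\}$ and $i_k\ne i_{k+1}$. Its root is the empty sequence. If $w$ does not end with agent $i$, then $w$ and the worlds $w(i,y)$ form an \emph{$i$-block}, ordered as a copy of $H$ with root $w$. The relation $R_i$ is the disjoint union of the $i$-blocks.
\end{definition}

If $H$ is an $L$-cone, then $F_H$ is an $L$-structure.

Let $T$ be a set of positive terms closed under deleting the leading $\Box_i$ or $\Dia_i$. Let $S_i$ consist of the terms $mg$ with $g\in T$ and $m$ a possibly empty word in $\Box_i,\Dia_i$, and put $S=\bigcup_iS_i$. Let $\preceq_T$ be the least preorder on $S$ whose restriction to each $S_i$ is a $\Lambda$-order under $\Box_i,\Dia_i$. By K and contraposition, $g\preceq_Th$ implies that $\All(g,h)$ is a theorem of $\Sys_\Lambda$.

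\begin{lemma}[Truth Lemma]\label{lem.truth}
For every up-set $x$ of $(S,\preceq_T)$, there is a valuation on $F_H$ under which the terms of $T$ true at the root are exactly those in $x$.
\end{lemma}

\begin{proof}
We assign an up-set $x_w$ of $S$ to each world $w$ by recursion on length, starting with $x$ at the root. If $w$ is the root of an $i$-block, apply Lemma~\ref{lem.label} to the up-set $x_w\cap S_i$ of $S_i$. Give each other world of the block the upward closure in $S$ of its label. This closure adds no element of $S_i$, so $w\mapsto x_w\cap S_i$ is coherent on every $i$-block.

Make $A$ true at $w$ iff $A\in x_w$. For $g\in T$, coherence says that $\Box_ig\in x_w$ iff $g\in x_{w'}$ for all $w'\in R_i(w)$, and that $\Dia_ig\in x_w$ iff $g\in x_{w'}$ for some $w'\in R_i(w)$. By induction, each $g\in T$ is true at $w$ iff $g\in x_w$.
\end{proof}

\begin{theorem}[Strong Completeness]\label{thm.comp}
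If $\Lambda$ is basic and $H$ is $\Lambda$-rich, then every $\Sys_\Lambda$-consistent set holds at the root of a model on $F_H$.
\end{theorem}

\begin{proof}
Extend the set to a maximal consistent set $\Delta$, and let $T$ be the set of all positive terms. Take the $\Delta$-types as objects. The positive terms of a $\Delta$-type form an up-set for $\preceq_T$. So Lemma~\ref{lem.truth} gives the type a valuation under which exactly its members are true at the root. The universal formulas of $\Delta$ then hold by the definition of a $\Delta$-type. By Lemma~\ref{lem.witness}, the domain is nonempty and the existential formulas hold.
\end{proof}

Taking $T$ finite gives a decision procedure.

\begin{proposition}\label{prop.ptime}
For basic $\Lambda$ and finite $\Sigma$, whether $\Sigma\models_\Lambda\phi$ is decidable in polynomial time.
\end{proposition}

\begin{proof}
We test $\Theta=\Sigma\cup\{\neg\phi\}$ for satisfiability. Agents that do not occur can be given the identity relation, so we may assume that $|I|$ is at most the size of the input. Let $T$ be the least set as above that contains $g$ or $\neg g$ for each argument $g$ of a formula in $\Theta$.

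By \eqref{eq.kur}, every word in $\Box_i,\Dia_i$ reduces to one of seven. So $S_i$ is represented, up to equivalence, by $7|T|$ pairs $(m,g)$. To compute $\preceq_T$, start by relating the pairs that spell the same term, add the defining inequalities, and close under transitivity and monotonicity, reducing words after each step. This takes polynomial time.

Regard the members of $T$ as propositional variables. Let $\Phi$ be the set of binary clauses $g\to h$ such that $\All(g,h)\in\Theta$, or such that $g,h\in T$ and $g\preceq_Th$. By soundness and Lemma~\ref{lem.truth}, $\Theta$ is satisfiable iff $\Phi$ is satisfiable and so is $\Phi\cup\{g,h\}$ for each $\Some(g,h)\in\Theta$. These are instances of 2-SAT.
\end{proof}

\section{Incompleteness}\label{sec.incomp}

The negative half has two parts. We first isolate an obstruction that rules out bounded calculi and causes hardness. We then show that a logic without this obstruction has a rich cone.

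\subsection{Triads}

A set of terms is \textit{realized} at a pointed structure $(F,w)$ if some valuation on $F$ makes all its members true at $w$. A \textit{copy} of a set of terms is obtained by renaming its predicates to fresh ones.

\begin{definition}[Triad]
A \emph{triad} for $L$ is a triple of finite sets of terms $\Gamma_1,\Gamma_2,\Gamma_3$ such that the three pairwise unions are all realized at one pointed $L$-structure $(F,w)$, possibly by different valuations, while $\Gamma_1\cup\Gamma_2\cup\Gamma_3$ is realized at no pointed $L$-structure.
\end{definition}

A triad acts as a ternary clause, which is the usual source of hardness for Boolean constraints \cite{Schaefer}. To defeat RAA, we follow the strategy of \cite[Section 6]{PHM} and build a set that decides every formula and whose small subsets are all satisfiable.

\begin{theorem}\label{thm.triad}
If $L$ has a triad, then $\models_L$ is coNP-hard and no bounded calculus for $L$ is complete.
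\end{theorem}

\begin{proof}
Fix the triad and $(F,w)$. For $k=1,2,3$, let $V_k$ be a valuation that realizes at $w$ the two sets other than $\Gamma_k$.

\textit{Hardness.} Given a 3-CNF, regard its variables as predicates. For each clause $l_1\lor l_2\lor l_3$, take a fresh copy $\Gamma'_1,\Gamma'_2,\Gamma'_3$ of the triad and the formulas $\All(\neg l_k,g)$ for $g\in\Gamma'_k$. Let $\Sigma$ collect all these formulas. Any object in a model of $\Sigma$ yields a satisfying assignment. Conversely, a satisfying assignment yields a one-object model on $F$: for each clause, choose a true literal $l_k$ and use $V_k$ on that clause's copy. So the 3-CNF is unsatisfiable iff $\Sigma\models_L\Some(A,\neg A)$.

\textit{Incompleteness.} Take a bounded calculus, and choose $n\ge3$ so that its inferences have at most $n-2$ premises. Take predicates $Q,P_0,\dots,P_{n-1}$, write $P_n$ for $\neg P_0$, and take fresh copies $\Gamma^j_1,\Gamma^j_2,\Gamma^j_3$ of the triad for $1\le j\le n$. Let $\Sigma_n$ consist of
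\[
\All(P_{j-1},g)\ \ (g\in\Gamma^j_1),\qquad
\All(Q,g)\ \ (g\in\Gamma^j_2),\qquad
\All(\neg P_j,g)\ \ (g\in\Gamma^j_3).
\]
Where $\Sigma_n$ holds, an object that falls under $Q$ and $P_{j-1}$ falls under $P_j$. Hence $\Sigma_n\models_L\All(Q,\neg P_0)$.

Consider the following objects on $F$, for $1\le j\le n$. Each of $Q,P_0,\dots,P_{n-1}$ is true of an object everywhere or nowhere, and unused predicates are false everywhere.
\begin{center}
\begin{tabular}{|c|c|c|l|}\hline
Object & $Q$ & $P_i$ ($i<n$) holds iff & Valuation on the $i$th copy\\ \hline
$a_j$ & yes & $i<j$ & $V_3$ if $i<j$, \ $V_2$ if $i=j$, \ $V_1$ if $i>j$\\
$b_j$ & no & $i<j$ & as for $a_j$\\
$c$ & yes & never & $V_1$\\
$d$ & yes & $i>0$ & $V_3$\\ \hline
\end{tabular}
\end{center}
Let $M_j$ be the model with objects $b_1,\dots,b_n,c,d,a_j$, evaluated at $w$. It satisfies $\Some(Q,P_0)$ and all of $\Sigma_n$, except possibly the formulas $\All(Q,g)$ with $g\in\Gamma^j_2$.

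We claim that every formula has the same truth value in all the $M_j$, with at most one exception. A formula mentions at most two predicates. If $Q$ is not among them, then $a_j$ agrees on them with $b_j$. If they are $Q$ and some $P_i$ with $i>0$, then $a_j$ agrees on them with $c$ or $d$. The same is true if they are $Q$ and a predicate of the $i$th copy, provided $j\ne i$. In these cases deleting $a_j$ does not affect the formula, and the remaining model does not depend on $j$. For all other choices of predicates, the objects $a_j$ agree with one another. This proves the claim.

Let $\Delta$ be the set of formulas true in at least $n-1$ of the models. It contains exactly one of $\phi,\neg\phi$ for each $\phi$, and any $n-1$ of its members hold together in some $M_j$. By induction on derivations, a derivation whose open assumptions lie in $\Delta$ has its conclusion in $\Delta$:
\begin{itemize}
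\item If an inference had premises in $\Delta$ and a conclusion outside $\Delta$, then its premises and the negated conclusion would hold in some $M_j$. This contradicts its validity.
\item If RAA yielded $\neg\phi\notin\Delta$, then $\phi\in\Delta$. The induction hypothesis would then put some $\psi$ and $\neg\psi$ in $\Delta$.
\end{itemize}
Since $\Sigma_n\cup\{\Some(Q,P_0)\}\subseteq\Delta$, the calculus does not derive $\All(Q,\neg P_0)$ from $\Sigma_n$.
\end{proof}

In the absence of triads, realization can be tested on pairs. Call two terms \textit{opposed} if they have the same predicate and one is positive and the other negative.

\begin{lemma}[Pair Lemma]\label{lem.pair}
Suppose $L$ has no triad. Let $\Gamma$ be a finite set of terms whose opposed pairs are all realized at one pointed $L$-structure. Then $\Gamma$ is realized at some pointed $L$-structure.
\end{lemma}

\begin{proof}
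Two terms that are not opposed are realized at any pointed structure, by making each predicate true everywhere or nowhere. Among the pointed $L$-structures that realize all subsets of $\Gamma$ of size at most two, choose $(F,w)$ to realize as many subsets of $\Gamma$ as possible.

Suppose it does not realize $\Gamma$, and let $\Theta\subseteq\Gamma$ be minimal unrealized. Then $|\Theta|\ge3$, so we can split $\Theta$ into nonempty parts $\Theta_1,\Theta_2,\Theta_3$. Let $\Theta_0$ be the union of copies, on pairwise disjoint sets of fresh predicates, of all subsets of $\Gamma$ realized at $(F,w)$. Any two of the three sets $\Theta_0\cup\Theta_k$ are realized together at $(F,w)$. As they do not form a triad, some pointed $L$-structure realizes $\Theta_0\cup\Theta$. It realizes $\Theta$ and every subset of $\Gamma$ realized at $(F,w)$, contrary to the choice of $(F,w)$.
\end{proof}

\subsection{From Pairs to Rich Cones}

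In this subsection we assume that $1,2\in I$ and that \textit{$L$ has no triad}. We start with small $L$-frames and enlarge them by the Pair Lemma, using sets of terms that demand more of a frame than their pairs do.

\begin{proposition}\label{prop.small}
If $L^\circ$ is S4, S4.2 or S5, then the two-point cluster is an $L$-frame. If $L^\circ$ is neither S5 nor Triv, so is the two-point chain. If $L^\circ$ is S4 or S4.1, so is the \emph{fork}, a root below two incomparable points.
\end{proposition}

\begin{proof}
Each is a p-morphic image of an $L$-cone, and we name the fibres. In the first case, take a resolvable cone and the fibres $X$ and its complement. In the second, take a cone with a point strictly above the root, and separate the points that see the root from the rest. In the third, take a cone in which $u$ has no common upper bound with some point. Let $N$ be the set of all such points and $P$ the set of points that see nothing in $N$. Send $P$ and $N$ to the two tips and the other points to the root.
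\end{proof}

From now on $\Box,\Dia$ stand for $\Box_1,\Dia_1$, and ``sees'' and ``the cone of $x$'' refer to $R_1$. We put
\[
\B=\Box_2\Box,\qquad\D=\Dia_2\Dia.
\]
These are the box and diamond of the reflexive relation ``$R_2$ followed by $R_1$''. Note that $\B g$ implies both $\Box g$ and $\Box_2g$. We specify a structure by listing disjoint blocks for $R_1$ and for $R_2$. A world in no listed block is related only to itself, and further agents have the identity relation.

\begin{lemma}\label{lem.s5}
If $L^\circ=\mathrm{S5}$, then some $L$-cone is $L^\circ$-rich.
\end{lemma}

\begin{proof}
Let $\Gamma=\{A,\ \Dia\Box_2A,\ \Dia\neg A,\ \Dia_2\neg A\}$. Take an $R_1$-cluster $\{w,u\}$ and an $R_2$-cluster $\{w,v\}$. Making $A$ true only at $w$ realizes all terms but the second at $w$. Making it true only at $u$ realizes all but the first. By Lemma~\ref{lem.pair}, $\Gamma$ is true at a world $x$ of some $L$-structure under some valuation. Then $x$ satisfies $A$ and $\neg\Box_2A$, and it sees a point with $\Box_2A$ and a point with $\neg A$. These three points are distinct.
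\end{proof}

In the four remaining nontrivial cases, the frames of Proposition~\ref{prop.small} might come from different $L$-cones. The next lemma brings their features together in one cone.

\begin{lemma}[Mixing Lemma]\label{lem.mix}
Suppose $L^\circ$ is neither S5 nor Triv. Then there is an $L$-cone $H$ that has a point strictly above its root, is not directed if $L^\circ\in\{\mathrm{S4},\mathrm{S4.1}\}$, and is resolvable if $L^\circ\in\{\mathrm{S4},\mathrm{S4.2}\}$.
\end{lemma}

\begin{proof}
For S4.1.2 take the two-point chain, and for S4.1 the fork.

\textit{The case S4.2.} Let $b=\B A$ and $\Gamma=\{\Dia_2\Box\Dia b,\ \Box_2\Box\Dia\neg b,\ \Box_2\neg A\}$. Let $R_1$ have the chain $w<t$ and the cluster $\{z,y\}$, and let $R_2$ have the chains $w<z$ and $y<y'$. If $A$ is true exactly at $z,y$, then $b$ holds at $z$ and fails at $y$ and $t$, so the first two terms hold at $w$. If $A$ is true exactly at $t$, then $b$ holds at $t$, so the first and third terms hold at $w$.

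By Lemma~\ref{lem.pair}, some world $x$ of an $L$-structure satisfies $\Box\Dia b$, $\Box\Dia\neg b$ and $\neg A$ under some valuation. Its cone is resolvable and contains a point with $\Box A$, which cannot see $x$.

\textit{The case S4.} Let $b=\B\D\Box A$, and let $\Gamma$ consist of
\begin{gather*}
\gamma_1=\Dia_2\Box\Dia b,\qquad
\gamma_2=\Box_2\Box\Dia\neg b,\qquad
\gamma_3=\Box_2\Box\Dia\Box_2\Dia\Box\neg A,\\
\gamma_4=\Box_2\Dia\Box\Box_2\Box\Dia A',\qquad
\gamma_5=\Box_2\Dia\Box\Box_2\Box\Dia\neg A'.
\end{gather*}
With $k$ ranging over $\{1,2\}$, take the following structure.
\begin{itemize}
\item $R_1$ has a fork with root $w$ and tips $t_1,t_2$, forks with root $s_k$ and tips $p_k,q_k$, and the clusters $\{z,y\}$ and $\{y',y''\}$.
\item $R_2$ has the chains $w<z$, \ $y<y'$, \ $t_k<s_k$ and $q_k<q'_k$.
\end{itemize}
We realize the three opposed pairs at $w$. Here ``reachable'' refers to paths along both relations.
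\begin{itemize}
\item For $\gamma_1,\gamma_2$, make $A$ true exactly at $z,y$. Then $b$ holds at $z$. No $A$-world is reachable from $y'$, $t_1$ or $t_2$, so $b$ fails at $y,t_1,t_2$. Thus $\Box\Dia b$ holds at $z$, and $\Box\Dia\neg b$ holds at $w$ and $z$.
\item For $\gamma_1,\gamma_3$, make $A$ true exactly at the $p_k$ and $q'_k$. Then $\D\Box A$ holds at $t_k,s_k,p_k,q_k$, so $b$ holds at $t_k$ and $\Box\Dia b$ at $w$. Also, $\Box\neg A$ holds at $t_k$ and $q_k$, so $\Box_2\Dia\Box\neg A$ holds at $t_k$. Since no $A$-world is reachable from $z$, we get $\gamma_3$ at $w$.
\item For $\gamma_4,\gamma_5$, make $A'$ true exactly at $z$, at $y'$, and at the worlds reachable from $t_1$. At $w$, the first diamonds of the two terms are witnessed by $t_1$ and $t_2$. Every world reachable from $z$ satisfies both $\Dia A'$ and $\Dia\neg A'$.
\end{itemize}
By Lemma~\ref{lem.pair}, $\Gamma$ is realized in an $L$-structure. Let $x$ witness the leading $\Dia_2$ of $\gamma_1$ there. By $\gamma_1$ and $\gamma_2$, the cone of $x$ is resolvable. If it is not directed, we are done.

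Suppose it is directed. Each of
\[
\Box\D\Box A,\qquad\Box\Box_2\Box\Dia A',\qquad\Box\Box_2\Box\Dia\neg A'
\]
holds somewhere in this cone and persists upwards, so all three hold at one point. By $\gamma_3$, they hold together with $\Box_2\Dia\Box\neg A$ at a point $x'$. As $x'$ satisfies $\Dia_2\Dia\Box A$, some $R_2$-successor of $x'$ satisfies $\Dia\Box A$, $\Dia\Box\neg A$, $\Box\Dia A'$ and $\Box\Dia\neg A'$. The cone of that world is resolvable and not directed.
\end{proof}

Fix such a cone $H$, with root $r$. Put $E=\{\Box\Dia A',\Box\Dia\neg A'\}$ if $L^\circ\in\{\mathrm{S4},\mathrm{S4.2}\}$, and $E=\emptyset$ otherwise. Then $E$ is realized at $r$ in any structure that has $H$ as an $R_1$-block. When nonempty, $E$ forces a resolvable cone wherever it is realized.

\begin{lemma}\label{lem.s4}
If $L^\circ$ is S4 or S4.1, then some $L$-cone is $L^\circ$-rich.
\end{lemma}

\begin{proof}
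Let
\[
\Gamma=\{\Dia\B A,\ \ \Dia\B\neg A,\ \ \Box\Dia\Box\Dia_2A,\ \ \Box\Dia\Box\Dia_2\neg A\}\cup E.
\]
Take $H$ as an $R_1$-block, and add an $R_2$-chain $y<y^*$ for each $y\in H$. We realize the four opposed pairs with predicate $A$ at $r$.
\begin{itemize}
\item For the first two terms, take $u,v\in H$ with no common upper bound. Make $A$ true exactly at the $y$ and $y^*$ with $u\le y$.
\item For the first and fourth, make $A$ true exactly on $H\cup\{r^*\}$. Then $\B A$ holds at $r$, and $\Dia_2\neg A$ holds on $H\setminus\{r\}$. Every point of $H$ sees a point that does not see $r$, so the fourth term holds.
\item For the second and third, take the complementary valuation.
\item For the third and fourth, make $A$ true exactly on $H$.
\end{itemize}
So $\Gamma$ is realized at a world $x$ of some $L$-structure. It sees points $u$ with $\B A$ and $v$ with $\B\neg A$, which have no common upper bound. By the fourth term, $u$ sees a point $u'$ with $\Box\Dia_2\neg A$. Since $u$ satisfies $\Box_2A$, we have $u<u'$. Symmetrically, $v<v'$ for some $v'$. Together with $E$, this shows that the cone of $x$ is rich.
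\end{proof}

The directed cases are harder, and they include S4.3. We must force two incomparable points by terms whose pairs can be realized even when all cones are linear. We use four terms whose witnesses, in a linear cone, would have to precede one another cyclically.

\begin{lemma}\label{lem.s42}
If $L^\circ$ is S4.2 or S4.1.2, then some $L$-cone is $L^\circ$-rich.
\end{lemma}

\begin{proof}
\textit{Step 1: the three-point chain is an $L$-frame.} Consider $\{A,\ \Dia\B\neg A,\ \Dia\B\D A\}$, with an $R_1$-chain $w<t$ and an $R_2$-chain $t<t'$. Making $A$ true only at $w$ realizes the first two terms at $w$. Making it true only at $t'$ realizes the last two, since then $\B\neg A$ holds at $w$ and $\B\D A$ at $t$.

So the set is realized at a world $x$ of some $L$-structure. Let $x$ see $u$ with $\B\neg A$ and $u'$ with $\B\D A=\B\neg\B\neg A$. Then $u$ does not see $x$, and $u'$ does not see $u$. A common upper bound $u''$ of $u,u'$ therefore satisfies $x<u<u''$. Map the cone of $x$ onto the chain $0<1<2$ by sending the points that see $x$ to $0$, the other points that see $u$ to $1$, and the rest to $2$. This is a p-morphism.

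\textit{Step 2: the four terms.} With indices modulo 4, put
\[
(e_0,f_0)=(e_1,f_1)=(5,5),\qquad(e_2,f_2)=(e_3,f_3)=(7,3).
\]
Let $l_m$ be $A$ for even $m$ and $\neg A$ for odd $m$, and define
\[
h_m=\D^{e_m}\B^{e_{m+1}}\D^{f_m}\B^{f_{m+1}}l_m,\qquad g_m=\B^{e_{m-1}}h_m.
\]
Then $g_m$ implies $\Box h_m$. Since $f_m\le e_{m+2}$, reflexivity shows that
\[
g_{m+1}=\B^{e_m}\D^{e_{m+1}}\B^{e_{m+2}}\D^{f_{m+1}}\B^{f_{m+2}}\neg l_m
\]
implies $\B^{e_m}\D^{e_{m+1}}\B^{f_m}\D^{f_{m+1}}\neg l_m$, which is $\neg h_m$. So a point with $g_m$ never sees a point with $g_{m+1}$.

Suppose $\Gamma=\{\Dia g_0,\Dia g_1,\Dia g_2,\Dia g_3\}\cup E$ is realized at a world $x$ of an $L$-structure, with witnesses $u_0,\dots,u_3$. If these were pairwise comparable, we would have $u_{m+1}<u_m$ for all $m$ modulo 4, which is impossible. So the cone of $x$ is rich. By Lemma~\ref{lem.pair}, it remains to realize $E$ and each pair $\Dia g_m,\Dia g_{m+1}$ at one pointed $L$-structure.

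\textit{Step 3: the structure.} For $y\in H$, $\sigma\in\{+,-\}^*$ and $t\in\{+,-\}$, take a \textit{main} world $(y,\sigma)$ and an \textit{auxiliary} world $(y,\sigma,t)$. Both have \textit{base} $y$ and \textit{trace} $\sigma$.
\begin{itemize}
\item $R_2$ has the chains $(y,\sigma)<(y,\sigma,+)<(y,\sigma,-)$.
\item $R_1$ has the chains $(y,\sigma,t)<(y,\sigma t)$, and a copy of $H$ on the worlds $(y,\epsilon)$.
\end{itemize}
By Step 1 this is an $L$-structure, and it realizes $E$ at $(r,\epsilon)$.

Call a move along $R_2$ followed by a move along $R_1$ a \textit{step}. A step either preserves the trace, or appends one letter and ends at a main world. The base changes only in a step between main worlds with empty trace. For $s\in\{+,-\}$, the \textit{$s$-step} goes from $(y,\sigma)$ to $(y,\sigma s)$, and from $(y,\sigma,t)$ to $(y,\sigma t)$. An \textit{$s$-run} of a term reads its prefix from left to right, making an arbitrary step for each $\B$ and the $s$-step for each $\D$.

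Fix $m$ and a point $v>r$ of $H$. Let $Y$ be the set of endpoints of $+$-runs of $g_m$ from $(v,\epsilon)$. Let $Z$ be the set of endpoints of $-$-runs of $g_{m+1}$ from $(r,\epsilon)$. It suffices to show that $Y\cap Z=\emptyset$. For then making $l_m$ true exactly on $Y$ makes $g_m$ true at $(v,\epsilon)$ and $g_{m+1}$ true at $(r,\epsilon)$.

\textit{Step 4: $Y$ and $Z$ are disjoint.} In an $s$-run, a segment $\B^k\D^d$ with $k,d\ge1$ appends a word $\alpha s^{a}$ to the trace, where
\[
|\alpha|\le k,\qquad a\ge d-1,\qquad|\alpha|+a\ge d.
\]
This is clear, with $a=d$, if the last $\B$-step ends at a main world. Otherwise that step appends nothing. We then charge to it the letter appended by the first $\D$-step, count that letter in $\alpha$, and take $a=d-1$. A step that changes the base is charged no letter, so $|\alpha|\le k-1$ if the segment contains one.

Suppose a $+$-run and a $-$-run as above have the same endpoint. Its base is seen by $v$, and so differs from $r$. The $-$-run must therefore change base, and it can do so only before its first $\D$. The common trace thus has two factorizations
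\[
\alpha_0\,(+)^{a}\,\alpha_1\,(+)^{a'}\,\alpha_2\;=\;\beta_0\,(-)^{b}\,\beta_1\,(-)^{b'}\,\beta_2,
\]
in which $a,a',b,b'\ge2$ and
\begin{gather*}
|\alpha_0|\le7,\qquad|\alpha_0|+a\ge e_m,\qquad a\ge e_m-1,\qquad a'\ge f_m-1,\qquad a+a'\ge8,\\
|\beta_0|\le e_m-1,\qquad|\beta_1|\le e_{m+2}\le7,\qquad|\beta_2|\le f_{m+2},\qquad b+b'\ge8.
\end{gather*}
Each of the two displayed blocks of plus signs lies inside one of $\beta_0,\beta_1,\beta_2$. The first does not lie in $\beta_0$, because it ends at position at least $e_m$. It does not lie in $\beta_2$, because $\alpha_0$ would then contain at least eight minus signs. So it lies in $\beta_1$, and $e_m-1\le e_{m+2}$. The two blocks do not both fit in $\beta_1$, so the second lies in $\beta_2$, and $f_m-1\le f_{m+2}$.

If $(e_m,f_m)=(7,3)$, the first of these inequalities says $6\le5$. If $(e_m,f_m)=(5,5)$, the second says $4\le3$. Hence $Y\cap Z=\emptyset$.
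\end{proof}

We can now assemble the classification, dropping the assumption that $L$ has no triad.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Suppose (3) holds, with rich cone $H$. Then $F_H$ is both an $L$-structure and an $L^\circ$-structure. By soundness and Theorem~\ref{thm.comp}, both $\models_L$ and $\models_{L^\circ}$ coincide with derivability in $\Sys_{L^\circ}$. This gives (2), and Proposition~\ref{prop.ptime} gives the time bound. Clearly (2) implies (1).

Suppose (3) fails. Then $L^\circ\ne\mathrm{Triv}$, and Lemmas~\ref{lem.s5}, \ref{lem.s4} and~\ref{lem.s42} show that $L$ has a triad. By Theorem~\ref{thm.triad}, (1) fails and $\models_L$ is coNP-hard.
\end{proof}

Finally, the second agent cannot be dispensed with.

\begin{proposition}
If $|I|=1$, then $\Sys_{\mathrm{S4.2}}$ is sound and strongly complete for $\models_{\mathrm{S4.3}}$.
\end{proposition}

\begin{proof}
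Over S4.2, every positive term in $A$ is equivalent to one of $\Box A$, $A$, $\Dia\Box A$, $\Box\Dia A$, $\Dia A$. Any truth values that these take at a world of an S4.2-frame also occur at the root of the S4.3-frame $0<1<\{2,3\}$, where $\{2,3\}$ is a cluster. If $\Box A$ or $\neg\Dia A$ holds, use a constant valuation. Otherwise give $A$ the required value at $0$ and the opposite value at $1$. Then make $A$ true at both, one or neither of $2,3$, according as both, only the second, or neither of $\Dia\Box A$ and $\Box\Dia A$ hold.

Doing this for every object and predicate shows that $\models_{\mathrm{S4.3}}$ equals $\models_{\mathrm{S4.2}}$. Now apply Theorem~\ref{thm.comp}.
\end{proof}

\section{Conclusions and future work}

Above S4, and with at least two agents, a logic of knowledge has a finite syllogistic precisely when its frames leave room for a certain configuration, whose smallest instance has at most seven worlds. If they do, syllogisms cannot distinguish the logic from one of the six basic ones. If they do not, some constraint binds three sets of terms without binding any two, and no bounded calculus can follow its consequences. Among S4, S4.2, S4.3, S4.3.2, S4.4 and S5, this leaves exactly S4, S4.2 and S5.

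Several questions remain open. Theorem~\ref{thm.triad} makes no use of transitivity, so one may look for a classification above T, or for agents who obey different logics. In the negative cases we have proved only a lower bound on complexity, and it would be useful to know the exact complexity for S4.3 and S4.4. We also do not know how many distinct syllogistics lie above S4, or whether a formula saying that some object falls under three terms would restore finite axiomatizability for those two logics.

\end{document}
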